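\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Staircase Lower Bound for Pricing and Admission}\\
\textbf{with Unverified Token Forecasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capacity-constrained LLM platform offers $A$ products to $K$ request segments over $T$ rounds. If a forecast of mean revenue and consumption is known to be accurate within $\eps$, the regret rate is $\sqrt T+\min\{T\eps,\sqrt{KAT}\}$. Wong (2026) states this rate and suggests an alarm for the case in which the advertised radius is wrong. We ask how much of the guarantee survives when the alarm replaces the assumption. The alarm must stay silent if the radius is valid, and silence must imply small regret in every environment.

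We determine the best such guarantee up to logarithmic factors, for a fixed number of resources, capacity rates bounded below, known segment probabilities, $K\le T$ and $4\le A\le T$. With $N=K+A$, it is the minimum of $T$, $\sqrt{KAT}$ and
\[
 \inf_{k=1,2,\ldots}A^{1/(2k)}\Bigl(T\eps+N^{-1/(4k)}\sqrt{NT}\Bigr).
\]
When $K$ is polynomially larger than $A^2$, this is a staircase in $\eps$, with one step for each even moment of the forecast error. The lower bound applies to all adaptive policies. It needs only one resource and holds when revenue is forecast exactly. A hard-feasible controller attains it.

A second construction shows that resources can make verification harder. For suitable instances with $m$ resources and $m^3\le\min\{T,(KA)^2\}$, an exact forecast gives regret $\widetilde O(\sqrt T)$ but supports no certificate below $\widetilde\Omega(\sqrt{mT})$.
\end{abstract}

\section{Introduction}

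An LLM platform decides which model, token cap and price to offer before it knows how much capacity a request will use. An offline forecast can spare it from learning all $J=KA$ segment--product cells. Wong \cite{wong} models the forecast by an error radius $\eps$ that holds in every cell, and states a regret bound of order
\begin{equation}\label{eq:trusted}
 \sqrt T+\min\{T\eps,\sqrt{JT}\},
\end{equation}
apart from logarithms, shadow-price factors and a reservation term.

Standard bandit arguments show that the rate \eqref{eq:trusted} cannot be lowered against the fluid benchmark. The remaining room for improvement is in the hypothesis. The forecast helps only when $\eps<\sqrt{J/T}$. In that range, the traffic of the whole horizon is too small to check every cell to accuracy $\eps$. The monitor suggested in \cite{wong}, which fires when a cell's online interval misses its forecast interval, makes exactly this kind of check.

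One would like to replace the condition ``if the radius is valid'' by the observable condition ``unless the alarm fires.'' We find the cost of this replacement for the best possible controller and alarm.

The answer depends on the moments of the forecast error. To cause regret $T\Delta$, an error of size $\Delta$ has to affect only one product per segment. Its $2k$-th moment over cells is then $\Delta^{2k}/A$, whereas a valid radius permits $\eps^{2k}$. Low moments can be measured accurately, but permitted errors mask them. High moments are harder to mask and harder to measure. The best order $k$ increases with $\eps$, and each value of $k$ produces one step of a staircase.

\subsection{Contributions}

\paragraph{A lower bound for every alarm.}
For $K\le T$ and $4\le A\le T$, Theorem~\ref{thm:lower} shows that no policy certifies regret below the staircase by more than a factor $O(\log T)$. In the hard instances every request buys at the same price, and only token use is uncertain.

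\paragraph{A matching controller.}
Theorem~\ref{thm:upper} attains the staircase for every forecast and every known segment distribution. It loses logarithms and a factor $m/b_{\min}$, where $b_{\min}$ is the smallest capacity rate. Up to the same factors, its regret is at most $\sqrt{JT}$ even if the alarm fires.

\paragraph{A cost of shared capacity.}
With capacity rates bounded below, regret under a trusted radius depends only logarithmically on the number $m$ of resources. Theorem~\ref{thm:resources} gives instances with $m^3\le\min\{T,J^2\}$ on which certified regret grows at least as $\sqrt m$, up to a logarithm.

\subsection{What is not claimed}

The lower bounds are worst-case over forecasts, and a particular forecast may be easier to verify. They limit what a policy can certify; its actual regret under a valid radius can be smaller. We do not determine the logarithmic factors or the sharp dependence on $m$ and $b_{\min}$. The environment is stationary throughout. No proof below relies on the analysis in \cite{wong}.

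\section{Related Work}

\subsection{Forecasts in resource-constrained learning}

The model is that of \cite{wong}, a contextual form of bandits with knapsacks \cite{bks,ad}. Ao, Jiang and Simchi-Levi \cite{ao} study constrained pricing with a prediction whose error bound is supplied. For ordinary bandits, Lattimore \cite{lattimore} quantifies the cost of favoring one arm, and Cheung and Lyu \cite{cheung} show the need for a bias bound when using offline data. These results concern the regret incurred. They do not require the policy to report when its side information has failed.

\subsection{Certificates and value estimation}

Dann et al.\ \cite{dann} obtain policy certificates from confidence intervals, at the rate of learning. Kong, Valiant and Brunskill \cite{kong} and Lee et al.\ \cite{lee} show that, under distributional assumptions, the optimal value of a linear contextual bandit can be estimated faster than a good policy can be learned. Our two requirements on the alarm follow the completeness and soundness conditions of PAC verification \cite{goldwasser}. In our setting the verification must also tolerate a prescribed error, and its samples cost revenue and capacity.

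\subsection{Tolerant testing and experimental design}

The closest statistical work is tolerant testing \cite{ingster,canonne,kania}. There the sampling scheme is fixed and both hypotheses are defined by the same distance. For the $\ell_1$ distance, Canonne et al.\ \cite{canonne} and Kania et al.\ \cite{kania} find three regimes. Here the null hypothesis is a box, the alternative is defined by lost revenue, and the policy chooses what to sample. To our knowledge, neither the resulting staircase nor the effect of resources has appeared before.

Several of our tools are established. Moment-matched priors and unbiased estimates of even powers come from functional estimation \cite{lns,cailow}. The exploration plan is a constrained form of inverse-gap weighting \cite{abelong,foster}. The rounding step is a simple form of balanced sampling and randomized iterated rounding \cite{deville,bansal}.

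\section{System Model}

\subsection{Requests, products, and capacity}

In round $t\le T$, a segment $X_t\in\{1,\ldots,K\}$ is drawn independently from a known distribution $q$ with positive entries. The policy sees $X_t$ and chooses $A_t\in\{0,1,\ldots,A\}$. It then observes revenue $R_t\in[0,1]$ and consumption $C_t\in[0,1]^m$. These are drawn afresh from the law of the cell $(X_t,A_t)$, and cell $(x,a)$ has means $(r_{x,a},c_{x,a})$. Action $0$ makes no offer and yields zeros. An \emph{environment} is a collection of cell laws consistent with the posted prices and the known consumption envelopes.

Capacity is $Tb$ with $b\in(0,1]^m$. A policy is \emph{hard feasible} if $\sum_tC_t\le Tb$ almost surely in every environment.

\subsection{Forecast and benchmark}

The policy receives forecasts $(\widetilde r_{x,a},\widetilde c_{x,a})\in[0,1]^{1+m}$ and a radius $\eps\in[0,1]$. An environment is \emph{valid} if every coordinate of every cell mean is within $\eps$ of its forecast.

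A \emph{plan} $y$ gives each segment a probability vector $y_x$ on $\{0,\ldots,A\}$. The fluid benchmark and the realized regret are
\[
 \OPT=T\max\Bigl\{\sum_{x,a}q_xy_{x,a}r_{x,a}:\ \sum_{x,a}q_xy_{x,a}c_{x,a}\le b\Bigr\},
 \qquad \Reg=\OPT-\sum_{t=1}^TR_t .
\]
Let $\widetilde\rho$ be the value of $\OPT/T$ computed from the forecast.

\subsection{Certified regret}

A policy may raise an alarm after any round, including the last.

\begin{definition}
A hard-feasible policy \emph{certifies} $U\ge0$ at level $\delta$ if
\begin{enumerate}
\item $\Prob(\text{alarm})\le\delta$ in every valid environment, and
\item $\Prob(\text{no alarm and }\Reg>U)\le\delta$ in every environment.
\end{enumerate}
\end{definition}

In particular, $\Prob(\Reg>U)\le2\delta$ in every valid environment. Put $J=KA$, $N=K+A$, and
\begin{equation}\label{eq:psi}
 \Psi=\inf_{k=1,2,\ldots}A^{1/(2k)}\Bigl(T\eps+N^{-1/(4k)}\sqrt{NT}\Bigr),
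 \qquad \Psi^\star=\min\{T,\sqrt{JT},\Psi\}.
\end{equation}
Since $N\ge A$, we have $\Psi\ge T\eps+\sqrt{AT}$. Letting $k\to\infty$ gives $\Psi\le T\eps+\sqrt{NT}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{A Hard Family of Token Workloads}\label{sec:family}

Take uniform segments and one resource with $b=1/4$. Every offer is accepted at price $1$. An offer in cell $(x,a)$ generates a sign $Z_t\in\{-1,1\}$ with mean $\theta_{x,a}$ and consumes
\[
 C_t=(2-Z_t)/4 .
\]
Thus each completion is either short or long. The forecast is $\widetilde r=1$ and $\widetilde c=1/2$ in every cell, so the environment is valid whenever $\|\theta\|_\infty\le\eps$.

Set $Z_t=0$ when no offer is made, and $\theta_{x,0}=0$. Write $V=\sum_tR_t$ and $W=\sum_tZ_t$. Hard feasibility says that $2V-W\le T$.

Suppose that at least $3/5$ of the segments contain a cell with $\theta_{x,a}=\Delta\in[0,1/4]$. Selling only in those cells gives $\OPT\ge T/(2-\Delta)\ge T/2+T\Delta/4$. Hence
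\begin{equation}\label{eq:loss}
 \Reg\ge T\Delta/4-W/2 .
\end{equation}
For every $\theta$, Chebyshev's inequality applied to the martingale $\sum_t(Z_t-\theta_{X_t,A_t})$ gives
\begin{equation}\label{eq:noise}
 \Prob\Bigl(W>\sum_t\theta_{X_t,A_t}+4\sqrt T\Bigr)\le\frac1{16}.
\end{equation}

\section{The Moment-Audit Controller}\label{sec:algorithm}

We now return to the general model. Fix $\delta\in(0,1/2]$ and put
\[
 L=\log(4JmT/\delta),\qquad \kappa=1+2/b_{\min}.
\]
Fix $k\le\lceil\log_2N\rceil$ whose term in \eqref{eq:psi} is at most $2\Psi$. Such a $k$ exists because all terms with $k\ge\log_2N$ are within a factor $2$ of one another.

\subsection{Exploration plan}

An \emph{audit} of length $t\le T$ uses the parameters
\begin{equation}\label{eq:delta}
 \tau=\frac{t}{100L^2},\qquad
 \Delta=\Delta_t=300L\,A^{1/(2k)}\Bigl(\eps+N^{-1/(4k)}\sqrt{N/\tau}\Bigr).
\end{equation}
If $\kappa\Delta>1$, the audit makes no offers and accepts. Otherwise it computes the plan $y$ that maximizes
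\begin{equation}\label{eq:barrier}
 \sum_xq_x\sum_{a=0}^A\Bigl(y_{x,a}\widetilde r_{x,a}+\frac{\kappa\Delta}{A+1}\log y_{x,a}\Bigr)
 \quad\text{subject to}\quad\sum_{x,a}q_xy_{x,a}\widetilde c_{x,a}\le b .
\end{equation}
Let $\lambda\ge0$ be a multiplier of the resource constraint. The \emph{residual} of an outcome $(R,C)$ in cell $(x,a)$ is
\[
 Z=\bigl[(R-\widetilde r_{x,a})-\lambda^\top(C-\widetilde c_{x,a})\bigr]/\kappa .
\]

\subsection{Trials}

Drawing each offer independently from $y$ would spread the observations over too many cells. A trial concentrates them while preserving the forecast load on every resource.

The \emph{resolutions} are $M=2^iN$ for $0\le i\le\lceil\log_2T\rceil$. Put $n_M=2M+m+1$. Let $k_M=k$ if $M=N$, and $k_M=\lceil\log_2n_M\rceil$ otherwise. There are at most $3L$ resolutions, and $k_M\le3L$. A \emph{trial} at resolution $M$ has four steps.

\begin{enumerate}
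\item Split segment $x$ into $\lceil Mq_x\rceil$ equally likely \emph{groups} by labeling its arrivals at random. There are at most $2M$ groups. Group $i$ has mass $w_i\le1/M$ and inherits the vector $y_x$ of its segment.
\item Round these vectors to random vectors $Y_i$ by Lemma~\ref{lem:round} below, preserving total forecast revenue and consumption. A \emph{slot} is a pair $s=(i,a)$ with $Y_{i,a}>0$. Put $\nu_s=\tau w_iY_{i,a}$. There are at most $n_M$ slots.
\item Follow $Y$ for $\lceil2\tau\rceil$ rounds. Draw $P\sim\mathrm{Poisson}(\tau)$ and retain the first $P$ residuals. If $P>\lceil2\tau\rceil$, accept.
\item Otherwise reject if and only if $S>2\Theta_M$, where
\begin{equation}\label{eq:stat}
 S=\sum_s\nu_s^{-k_M}\sum Z_{t_1}\cdots Z_{t_{2k_M}},\qquad
 \Theta_M=M\Bigl(\frac{\tau\eps^2}{M}\Bigr)^{k_M}+\sqrt{n_M}\,(20k_M)^{2k_M}.
\end{equation}
The inner sum runs over ordered tuples of distinct retained rounds in slot $s$.
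\end{enumerate}

The audit runs $\lceil10L\rceil$ independent trials at each resolution. It rejects if a majority reject at some resolution. The condition $\kappa\Delta\le1$ implies $\tau\ge100$, so the trials take at most $3L\cdot11L\cdot3\tau\le t$ rounds. Any remaining rounds follow $y$.

\subsection{Alarm and fallback}

The controller runs consecutive audits of lengths $1,2,4,\ldots$ until round $T'$, where
\[
 E_c=T\eps+\sqrt{2TL},\qquad
 E_r=E_c+\kappa\sum_{t=2^i\le T}t\Delta_t,\qquad
 T'=T-\Bigl\lceil\frac{E_c+1}{b_{\min}}\Bigr\rceil .
\]
It raises the alarm after round $n$ if any of the following holds:
\begin{itemize}
\item an audit has just rejected;
\item cumulative revenue is below $n\widetilde\rho-E_r$;
\item cumulative use of some resource $i$ exceeds $nb_i+E_c$.
\end{itemize}
It then runs the learner of Lemma~\ref{lem:pacing}(b) for $T'-n$ rounds with capacity $(T'-n)b$. No offers are made after round $T'$.

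\section{Theoretical Analysis}

\subsection{Baseline rates}

The first two lemmas use standard arguments \cite{ad,auer} and are proved in Appendix~\ref{app:base}.

\begin{lemma}[Pacing]\label{lem:pacing}
There are hard-feasible policies with the following guarantees, each holding with probability at least $1-\delta/2$.
\begin{enumerate}
\item[(a)] In every valid environment, $\Reg\lesssim\kappa(T\eps+\sqrt{TL})$.
\item[(b)] In every environment, given $n\le T$ rounds and capacity $nb$, revenue is at least $n\OPT/T-O(\kappa\sqrt{JTL})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Baseline lower bounds]\label{lem:base}
Let $T\ge100$ and $4\le A\le T$. In the family of Section~\ref{sec:family}, any policy that certifies $U$ at level $1/20$ has $U\gtrsim\sqrt{AT}+\min\{T\eps,\sqrt{JT}\}$.
\end{lemma}

\subsection{Hiding rare errors behind permitted ones}

The next lemma constructs a law of small errors and a law with occasional large errors that have the same low moments.

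\begin{lemma}[Matched priors]\label{lem:priors}
Let $k\ge1$, $\alpha\in(0,1/2]$ and $\Delta\in(0,1]$. Put $\eta=0$ if $k=1$, and $\eta=4\alpha^{1/(2k-2)}\Delta$ otherwise. Suppose $\eta\le\Delta$. There are symmetric laws $\pi_0$ on $[-\eta,\eta]$ and $\pi_1$ on $[-\Delta,\Delta]$ with $\pi_1(\{\Delta\})\ge\alpha/2$ whose $l$-th moments agree for $l<2k$ and differ by at most $\alpha(2\Delta)^l$ for $l\ge2k$.
\end{lemma}

Suppose each offer reveals only a sign with mean $\theta_{x,a}$. Let $\Prob_i$ describe a policy's run when the entries of $\theta$ are drawn independently from $\pi_i$. The \emph{transcript} consists of the arrivals, actions, observations and internal randomness.

\begin{lemma}[Adaptive indistinguishability]\label{lem:adaptive}
Let $JT\ge200$, $n_0\ge1$ and $\sigma=1/(4\sqrt{n_0\log(JT)})$. Suppose $\Delta\le\sigma/4$. Let $E$ be an event of the transcript on which no cell is offered more than $n_0$ times. For every policy,
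\[
 \Prob_1(E)\ge\Prob_0(E)-\frac1{100}-10\,\alpha\sigma\sqrt T\,(2\Delta/\sigma)^{2k}.
\]
\end{lemma}

The proof bounds the difference between the two posterior predictions of the next sign, uniformly over typical histories. This uniformity is what handles adaptive sampling. Both lemmas are proved in Appendix~\ref{app:priors}.

\begin{theorem}[Staircase lower bound]\label{thm:lower}
Let $T\ge100$, $K\le T$, $4\le A\le T$ and $\eps\in[0,1]$. In the one-resource family of Section~\ref{sec:family}, any policy that certifies $U$ at level $1/20$ has
\[
 U\gtrsim\Psi^\star/\log T .
\]
\end{theorem}

In Theorem~\ref{thm:lower}, the arrivals of a segment limit how often one cell can be sampled. Resource constraints can impose a tighter limit.

\begin{theorem}[Many resources]\label{thm:resources}
Let $T\ge100$. Let $m$ be a multiple of $K$ that divides $J$, with $m^3\le\min\{T,J^2\}$. There is an instance with $m$ resources, $b_{\min}\ge1/4$ and $\eps=0$ on which any policy that certifies $U$ at level $1/20$ has
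\[
 U+2\sqrt T\gtrsim\sqrt{mT/\log(JT)} .
\]
\end{theorem}

Appendix~\ref{app:lower} proves both theorems.

\subsection{Attaining the staircase}

\begin{lemma}[Balanced rounding]\label{lem:round}
Let $y=(y_i)$ be a finite list of probability vectors, and let $F$ be a linear map into $\mathbb R^{m+1}$. There is a random list $Y$ of probability vectors such that
\[
 \E Y=y,\qquad FY=Fy,\qquad \sum_i(|\operatorname{supp}Y_i|-1)\le m+1 .
\]
Moreover, $\Var(\sum_i\xi_iY_{i,a_i})\le(m+2)\sum_i\xi_i^2y_{i,a_i}$ for all fixed reals $\xi_i$ and indices $a_i$.
\end{lemma}

\begin{lemma}[Moment test]\label{lem:test}
Consider at most $n$ independent slots. Slot $s$ holds a $\mathrm{Poisson}(\nu_s)$ number of i.i.d.\ observations in $[-1,1]$ with mean $\theta_s$. Let $S$ be the statistic in \eqref{eq:stat} with $k_M=k$, and put $Q=\sum_s(\nu_s\theta_s^2)^k$. Let $\Theta\ge\sqrt n\,(20k)^{2k}$. Then $\Prob(S>2\Theta)\le1/20$ if $Q\le\Theta$, and $\Prob(S>2\Theta)\ge19/20$ if $Q\ge4\Theta$.
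\end{lemma}

Together with weak duality, these lemmas show that an audit detects any substantial revenue opportunity that the forecast has missed.

\begin{proposition}[Audit guarantee]\label{prop:audit}
An audit of length $t$, run without interruption, has the following properties.
\begin{enumerate}
\item[(a)] Each round follows a plan with forecast consumption at most $b$ and forecast revenue at least $\widetilde\rho-\kappa\Delta_t$.
\item[(b)] In a valid environment, it rejects with probability at most $e^{-L}$.
\item[(c)] If $\OPT/T>\widetilde\rho+2000\,mL\kappa\Delta_t$, it accepts with probability at most $e^{-L}$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Matching upper bound]\label{thm:upper}
For every instance and every $\delta\in(0,1/2]$, some hard-feasible policy certifies
\[
 U\lesssim\frac{mL^3}{b_{\min}}\,\Psi^\star
\]
at level $\delta$. In every environment, the same policy has $\Reg\lesssim mL^3\sqrt{JT}/b_{\min}$ with probability at least $1-\delta$.
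\end{theorem}

The proofs are in Appendices~\ref{app:tools}--\ref{app:upper}.

\section{Structural Implications for Forecast Monitoring}

The statements in this section hold in the range of Theorem~\ref{thm:lower} and ignore logarithmic factors. In the first two subsections, $m$ and $b_{\min}$ are fixed.

\subsection{Coarse guarantees can be certified at no extra cost}

If $\eps\ge\sqrt{N/T}$, then $\Psi\le2T\eps$, and the whole guarantee \eqref{eq:trusted} can be certified. A forecast is therefore both useful and fully checkable when
\[
 \sqrt{(K+A)/T}\le\eps\le\sqrt{KA/T}.
\]
At the other extreme, $\eps=0$ gives $\Psi=\min\{\sqrt N,\sqrt A\,N^{1/4}\}\sqrt T$. The trusted rate $\sqrt T$ cannot be certified once either $K$ or $A$ is large.

\subsection{A better forecast need not improve the certificate}

For $K>A^2$, the rate alternates between flat and linear pieces. The $k$-th flat piece has height $(A^2/K)^{1/(4k)}\sqrt{KT}$ and ends at $\eps=K^{-1/(4k)}\sqrt{K/T}$. It is followed by the linear piece $A^{1/(2k)}T\eps$.

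Table~\ref{tab:steps} shows the case $K=A^4$. As $A\to\infty$ with $T$ polynomial in $A$, each fixed step has polynomial width. The rate exponent thus has infinitely many breakpoints.

\begin{table}[ht]
\centering
\caption{Best certified regret for $K=A^4$ and $T\ge J$, where $z=\eps\sqrt T$. In the same units, the trusted rate is $1+\min\{z,A^{5/2}\}$.}\label{tab:steps}
\medskip
\begin{tabular}{lll}
\toprule
Range of $z$ & Certified regret$/\sqrt T$ & Method\\
\midrule
$[0,A]$ & $A^{3/2}$ & second moment\\
$[A,A^{5/4}]$ & $A^{1/2}z$ & second moment\\
$[A^{5/4},A^{3/2}]$ & $A^{7/4}$ & fourth moment\\
$[A^{3/2},A^{19/12}]$ & $A^{1/4}z$ & fourth moment\\
$[A^{19/12},A^{5/3}]$ & $A^{11/6}$ & sixth moment\\
$\quad\vdots$ & $\ \vdots$ & $\quad\vdots$\\
$[A^2,A^{5/2}]$ & $z$ & moment of logarithmic order\\
$z\ge A^{5/2}$ & $A^{5/2}$ & learning without the forecast\\
\bottomrule
\end{tabular}
\end{table}

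\subsection{Many capacity pools obstruct auditing}

Let $K=A=s^3$ for an integer $s\ge2$, and let $T=J^2$ and $\eps=0$. With a bounded number of resources, the best certificate is $J^{1/4}\sqrt T$. With $m=s^4$ resources, Theorem~\ref{thm:resources} forces $J^{1/3}\sqrt T$. A policy that trusts a correct forecast has regret $\sqrt T$ in both cases, by Lemma~\ref{lem:pacing}(a). Some polynomial factor in $m$ is therefore necessary in Theorem~\ref{thm:upper}.

\section{Conclusion}

For a fixed number of resources with capacity rates bounded below, an alarm can replace the assumption of a valid radius at only logarithmic cost when $\eps\ge\sqrt{(K+A)/T}$. For smaller radii, the best worst-case guarantee is the staircase \eqref{eq:psi}, and adaptive monitoring cannot improve on it beyond logarithms. The sharp rate when the number of resources grows with the menu remains open.

\appendix

\section{Proofs of the Baseline Lemmas}\label{app:base}

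\begin{proof}[Proof of Lemma~\ref{lem:pacing}]
Both policies stop offering once some remaining capacity is below $1$, so they are hard feasible. We analyze the run without this rule. If its consumption through each round $s$ is at most $sb+E\one$, the rule removes at most $(E+1)/b_{\min}$ rounds.

(a) Follow an optimal plan for the forecast. A true optimal plan, with its offer probabilities divided by $1+\eps/b_{\min}$, is feasible for the forecast. Hence $\widetilde\rho\ge\OPT/T-\kappa\eps$. By the maximal Azuma inequality, with probability at least $1-(m+1)e^{-L}\ge1-\delta/2$, revenue through every round $s$ is at least $s\widetilde\rho-E_c$ and consumption is at most $sb+E_c\one$. The claim follows.

(b) In each round, solve the fluid program with upper confidence bounds for revenue and \emph{lower} confidence bounds for consumption, clipped to $[0,1]$. Draw the offer from the solution. Use Hoeffding intervals of width $O(\sqrt{L/i})$ for a cell with $i\ge1$ observations, and $[0,1]$ for an unobserved cell.

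When all intervals cover their means, each round's optimistic value is at least $\OPT/T$. Its optimistic consumption is at most $b$. There are at most $\min\{J,T\}\le\sqrt{JT}$ first visits, so by Cauchy--Schwarz the widths of the visited cells sum to $O(\sqrt{JTL})$. Apply the maximal Azuma inequality to the sampled confidence bounds and to the outcomes. With probability at least $1-\delta/2$, revenue through every round $s$ is at least $s\OPT/T-E$ and consumption is at most $sb+E\one$, where $E\lesssim\sqrt{JTL}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
\emph{Step 1: $U\gtrsim\sqrt T$.} Take $\theta=0$, so that $\OPT=T/2$. Generate the signs of successive sales in advance, and let $S$ be the sum of the first $n=\lfloor T/2\rfloor\ge50$. The Paley--Zygmund inequality and symmetry give $\Prob(S\le-\sqrt{n/10})\ge0.135$. On this event, $n$ sales would exceed capacity by at least $(\sqrt{n/10}-1)/4$. Each sale consumes at most $3/4$, so $\Reg\ge(\sqrt{n/10}-1)/3$. Since $\Prob(\Reg>U)\le0.1$, we get $U\gtrsim\sqrt T$.

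It follows that a bound $U+2\sqrt T\gtrsim T\Delta$ implies $U\gtrsim T\Delta$. We also use that, for $\Delta\le1/2$, the divergence from a fair sign to a sign with mean $\Delta$ is $-\frac12\log(1-\Delta^2)\le\Delta^2$.

\emph{Step 2: $U\gtrsim\sqrt{AT}$.} Under $\theta=0$, some product $a$ is offered at most $T/A$ times in expectation. Change $\theta_{x,a}$ to $\Delta=\frac1{10}\sqrt{A/T}$ for all $x$. By the chain rule and Pinsker's inequality, the law of the transcript changes by at most $0.08$ in total variation. The event $\{\text{no alarm},\,W\le4\sqrt T\}$ has probability at least $0.88$ before the change, and so at least $0.8$ after it. By \eqref{eq:loss}, $U\ge T\Delta/4-2\sqrt T$.

\emph{Step 3: $U\gtrsim\min\{T\eps,\sqrt{JT}\}$.} Let $\Delta=\min\{\eps,\sqrt{J/T}\}/20$. In each segment $x$, give mean $\Delta$ to an independent uniformly chosen product $a_x$, and mean $0$ to the others. All these environments are valid.

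Fix $x$, and let $\E^0$ refer to the same prior with segment $x$ set to zero. The resulting transcript law is within total variation $(\Delta^2\E^0N_{x,a}/2)^{1/2}$ of the law given $a_x=a$, where $N_{x,a}$ counts offers in that cell. Since $\sum_a\E^0N_{x,a}\le T/K$, these distances average at most $1/20$ over $a$. As $X_t$ is independent of the past,
\[
 \Prob(A_t=a_x\mid X_t=x)\le1/A+1/20\le0.3 .
\]
By Markov's inequality, with probability at least $1/4$ there are at most $0.4T$ rounds with $A_t=a_{X_t}$. By \eqref{eq:loss} and \eqref{eq:noise}, $\Reg\ge T\Delta/20-2\sqrt T$ with probability at least $3/16>0.1$. Hence $U\ge T\Delta/20-2\sqrt T$.
\end{proof}

\section{Proofs of the Prior and Indistinguishability Lemmas}\label{app:priors}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
We construct laws $\mu_0,\mu_1$ for $\theta^2$ and attach an independent fair sign, so all odd moments vanish. Use the single node $s_0=0$ if $k=1$. Otherwise use the nodes $s_i=i\eta^2/(k-1)$ for $0\le i<k$. Let $\ell_i$ be their Lagrange polynomials. Let $\mu_0$ be uniform on the nodes, and put
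\[
 \mu_1=\mu_0+\alpha\Bigl(\delta_{\Delta^2}-\sum_i\ell_i(\Delta^2)\delta_{s_i}\Bigr).
\]
This measure has total mass one. For $k\ge2$,
\[
 |\ell_i(\Delta^2)|\le\frac{((k-1)\Delta^2/\eta^2)^{k-1}}{i!\,(k-1-i)!}
 \le\Bigl(\frac{2e\Delta^2}{\eta^2}\Bigr)^{k-1}\le\frac{2^{1-k}}{\alpha}\le\frac1{k\alpha}.
\]
The final bound also holds for $k=1$, where $\ell_0=1$. Thus $\mu_1$ is a probability measure with mass at least $\alpha$ at $\Delta^2$.

The difference of the $p$-th moments is $\alpha$ times the error of interpolating $s^p$ at $s=\Delta^2$. It vanishes for $p<k$. For $p\ge k$, the Lagrange remainder formula bounds it by $\alpha\binom pk\Delta^{2(p-k)}\Delta^{2k}\le\alpha(2\Delta)^{2p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
Call a string of signs $z_1,\ldots,z_n$ \emph{regular} if $n\le n_0$ and $|\sum_tz_t|\le1/\sigma$. Stop the run as soon as the string observed in some cell is irregular.

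Generate each cell's signs in advance. For $n\le n_0$, the sum of the first $n$ has conditional mean at most $n_0\Delta\le1/(2\sigma)$ in absolute value. By Hoeffding's inequality and a union bound over cells and $n\le\min\{n_0,T\}$,
\begin{equation}\label{eq:stop}
 \Prob_0(E\text{ and the run stops})\le2JT\exp\bigl(-1/(8\sigma^2n_0)\bigr)=2/(JT)\le1/100 .
\end{equation}

The prior is a product measure, and the action probabilities given the past do not depend on $\theta$. The posterior therefore factorizes over cells. If the offered cell has shown the string $z$, its next sign has conditional mean $p_i=B_i/D_i$ under $\Prob_i$, where
\[
 f(\zeta)=\prod_{t=1}^n(1+\zeta z_t)=\sum_le_l\zeta^l,\qquad
 D_i=\int f\,d\pi_i,\qquad B_i=\int\zeta f(\zeta)\,d\pi_i(\zeta).
\]
Let $z$ be regular. For complex $\zeta$ with $|\zeta|=\sigma$,
\[
 |f(\zeta)|^2=\prod_t(1+2z_t\operatorname{Re}\zeta+\sigma^2)
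 \le\exp\Bigl(2\sigma\Bigl|\sum_tz_t\Bigr|+n\sigma^2\Bigr)\le e^{2+1/16}<9 .
\]
Cauchy's estimate gives $|e_l|\le3\sigma^{-l}$. Both priors have mean zero and $\Delta\le\sigma/4$, so $|D_i-1|\le3\sum_{l\ge2}4^{-l}=1/4$.

Put $\beta=2\Delta/\sigma\le1/2$. The moment bounds of Lemma~\ref{lem:priors} give
\[
 |D_1-D_0|\le3\alpha\sum_{l\ge2k}\beta^l\le6\alpha\beta^{2k},\qquad
 |B_1-B_0|\le3\alpha\sigma\sum_{l\ge2k}\beta^l\le6\alpha\sigma\beta^{2k}.
\]
Since $|p_i|\le\Delta\le\sigma/4$,
\[
 |p_1-p_0|=\frac{|B_1-B_0-p_0(D_1-D_0)|}{D_1}\le10\alpha\sigma\beta^{2k}.
\]
The divergence between the two laws of the next sign is at most $(p_1-p_0)^2/(1-p_1^2)\le2(p_1-p_0)^2$. By the chain rule, the stopped transcripts have divergence at most $200T\alpha^2\sigma^2\beta^{4k}$. By Pinsker's inequality, their total variation distance is at most $10\alpha\sigma\sqrt T\beta^{2k}$. Apply this to the event that $E$ holds and the run does not stop, and use \eqref{eq:stop}.
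\end{proof}

\section{Proofs of the Lower-Bound Theorems}\label{app:lower}

Both proofs use the following observation. Partition the cells into $n\ge2500$ blocks of equal size $A'\ge4$, and take $\alpha=2/A'$. Under $\Prob_1$, each block independently contains a cell with $\theta=\Delta$ with probability at least $1-1/e>0.632$. Chebyshev's inequality gives
\begin{equation}\label{eq:blocks}
 \Prob_1(\text{at least $3/5$ of the blocks contain such a cell})\ge0.9 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\phi_0=\infty$ and, for $k\ge1$,
\[
 \phi_k=A^{1/(2k)}\eps,\qquad \omega_k=\min\{1,(A^2/K)^{1/(4k)}\},\qquad \psi_k=\omega_k\sqrt{K/T}.
\]
We first show that, for every $k\ge1$,
\begin{equation}\label{eq:step}
 U\gtrsim T\min\{\phi_{k-1},\psi_k\}/\log T .
\end{equation}

Let $n_0=8(T/K)\log T$. By a Chernoff bound, the probability that some segment arrives more than $n_0$ times is at most $K2^{-n_0}\le1/100$. The scale $\sigma$ of Lemma~\ref{lem:adaptive} satisfies
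\[
 \sqrt{K/T}/\log T\lesssim\sigma\le\tfrac14\sqrt{K/T}.
\]
Choose $\alpha=2/A$ and $\Delta=\min\{\phi_{k-1},\omega_k\sigma\}/40$. It suffices to prove $U\gtrsim T\Delta$, and we may assume $\Delta>0$.

The number $\eta$ of Lemma~\ref{lem:priors} is at most $4\sqrt2\,\eps/40\le\eps$. If $\eta>\Delta/4$, then $\Delta\le\min\{4\eps,\sqrt{J/T}\}$. If $K<2500$, then $T\Delta\lesssim\sqrt T$. Lemma~\ref{lem:base} settles both cases, so assume $\eta\le\Delta/4$ and $K\ge2500$.

Let $E$ be the event that there is no alarm, no segment arrives more than $n_0$ times, and $W\le T\Delta/4+4\sqrt T$. Every environment drawn under $\Prob_0$ is valid. By \eqref{eq:noise}, $\Prob_0(E)\ge1-\frac1{20}-\frac1{100}-\frac1{16}$. The last term in Lemma~\ref{lem:adaptive} is at most
\[
 10\cdot\frac2A\cdot\frac{\sqrt K}4\cdot20^{-2k}\frac A{\sqrt K}\le\frac1{80}.
\]
Hence $\Prob_1(E)\ge0.85$. Apply \eqref{eq:blocks} with the segments as blocks, and then \eqref{eq:loss}. With $\Prob_1$-probability at least $0.75$, there is no alarm and $\Reg\ge T\Delta/8-2\sqrt T$. Thus $U\ge T\Delta/8-2\sqrt T$. Together with $U\gtrsim\sqrt T$, this proves \eqref{eq:step}.

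Suppose $K\le A^2$. Taking $k=1$ in \eqref{eq:step} gives $U\gtrsim\sqrt{KT}/\log T$. Since
\[
 \Psi^\star\le\min\{T\eps,\sqrt{JT}\}+\sqrt{AT}+\sqrt{KT},
\]
Lemma~\ref{lem:base} completes this case.

Suppose $K>A^2$. Then $N\le2K$, so $\Psi\le3T\max\{\phi_k,\psi_k\}$ for all $k\ge1$. If $\phi_k>\psi_k$ for all $k$, letting $k\to\infty$ gives $\Psi\le3T\eps$, and Lemma~\ref{lem:base} applies. Otherwise let $k$ be the first index with $\phi_k\le\psi_k$. The bounds at $k$ and, if $k\ge2$, at $k-1$ give $\Psi\le3T\min\{\phi_{k-1},\psi_k\}$. Now apply \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resources}]
The claim is trivial for $m<2500$, so assume $m\ge2500$. Divide the products of each segment into $m/K$ blocks of size $J/m\ge\sqrt m$. This gives $m$ blocks in all. Modify the family of Section~\ref{sec:family} so that a sale in block $i$ has consumption $C_t$ and the capacity rate is $b$, where
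\[
 C_t=\tfrac14\bigl((2-Z_t)\one+\mathbf e_i\bigr),\qquad b=\tfrac14\bigl(1+\tfrac1{2m}\bigr)\one ,
\]
and $\mathbf e_i$ is the $i$-th unit vector. Every envelope is $\one$, and the forecast equals the means at $\theta=0$.

Let $V_i$ count the sales in block $i$. Hard feasibility says that
\begin{equation}\label{eq:feas}
 2V-W+V_i\le T+T/(2m)\qquad\text{for all }i .
\end{equation}
Averaging over $i$ gives $V\le T/2+\max\{W,0\}/2$.

Let $\bar\theta$ be the average over blocks of the largest entry of $\theta$ in the block. If $\bar\theta\in[0,1/4]$, selling each block's best cell at a common rate shows that
\begin{equation}\label{eq:optm}
 \OPT\ge\frac T2\cdot\frac{2+1/m}{2+1/m-\bar\theta}\ge\frac T2+\frac{T\bar\theta}6 .
\end{equation}

We may assume $U\le T/m$, because $T/m\ge\sqrt{mT}$. Let $E$ be the event that there is no alarm, $V\ge T/2-U$ and $W\le4\sqrt T$. At $\theta=0$ it has probability at least $1-\frac1{10}-\frac1{16}$. On $E$, \eqref{eq:feas} gives
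\[
 V_i\le T/(2m)+2U+4\sqrt T\le7T/m .
\]

Apply Lemma~\ref{lem:adaptive} with $n_0=7T/m$, $k=1$, $\alpha=2m/J$ and $\Delta=\sigma/40$. Here $\pi_0$ is the point mass at $0$. The last term in that lemma is at most $m^{3/2}/(80J)\le1/80$, so $\Prob_1(E)\ge0.8$.

On the event in \eqref{eq:blocks}, $\bar\theta\ge\frac35\Delta-\frac25\Delta=\Delta/5$. By \eqref{eq:optm}, with $\Prob_1$-probability at least $0.7$ there is no alarm and $\Reg\ge T\Delta/30-2\sqrt T$. Hence $U+2\sqrt T\ge T\Delta/30\gtrsim\sqrt{mT/\log(JT)}$.
\end{proof}

\section{Proofs of the Rounding and Moment-Test Lemmas}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Start at $Y=y$. While $\sum_i(|\operatorname{supp}Y_i|-1)\ge m+2$, choose $m+2$ linearly independent directions, each of which transfers mass between two positive entries of one vector. Some nonzero combination of them lies in the kernel of $F$. Move along this combination to one of the two endpoints allowed by nonnegativity, with probabilities that give the move mean zero.

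Each move creates a new zero entry, so the process ends after a bounded number of moves. The first three properties follow.

A move $D$ changes at most $m+2$ of the vectors. By Cauchy--Schwarz, $(\sum_i\xi_iD_{i,a_i})^2\le(m+2)\sum_i\xi_i^2D_{i,a_i}^2$. Summing over the orthogonal martingale increments gives
\[
 \Var\Bigl(\sum_i\xi_iY_{i,a_i}\Bigr)\le(m+2)\sum_i\xi_i^2\Var(Y_{i,a_i})\le(m+2)\sum_i\xi_i^2y_{i,a_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $d=2k$ and $\xi_s=\nu_s\theta_s^2$. The $j$-th factorial moment of $\mathrm{Poisson}(\nu)$ is $\nu^j$, so the term of slot $s$ has mean $\xi_s^k$. Thus $\E S=Q$.

Classify pairs of $d$-tuples by the number $l$ of observations they share. The variance of the term of slot $s$ is
\[
 \nu_s^{-d}\sum_{l=1}^d\binom dl^2l!\,(\nu_s\E Z^2)^l(\nu_s\theta_s)^{2(d-l)}
 \le\sum_{l=1}^d\frac{d^{2l}}{l!}\,\xi_s^{d-l}
 \le(e^{1/100}-1)\max\{\xi_s,100d^2\}^d .
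\]
Since $\sum_s\xi_s^d\le Q^2$ and $n(100d^2)^d\le\Theta^2$, we get $\Var S\le(Q^2+\Theta^2)/99$. Apply Chebyshev's inequality with deviation $\Theta$ when $Q\le\Theta$, and with deviation $Q/2$ when $Q\ge4\Theta$.
\end{proof}

\section{Proof of the Audit Guarantee}\label{app:audit}

If $\kappa\Delta>1$, parts (a) and (b) are immediate and (c) is vacuous. Assume $\kappa\Delta\le1$.

\paragraph{Part (a).}
Program \eqref{eq:barrier} has a strictly feasible point, and its maximizer is positive. The optimality conditions give $\lambda\ge0$ and numbers $v_x$ with
\begin{equation}\label{eq:kkt}
 \widetilde r_{x,a}-\lambda^\top\widetilde c_{x,a}+\frac{\kappa\Delta}{(A+1)y_{x,a}}=v_x
 \qquad(0\le a\le A).
\end{equation}
Taking $a=0$ shows that $v_x>0$. Let $\rho\le\widetilde\rho$ be the forecast revenue of $y$. Multiply \eqref{eq:kkt} by $q_xy_{x,a}$, sum, and use complementary slackness:
\begin{equation}\label{eq:dual}
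 \lambda^\top b+\sum_xq_xv_x=\rho+\kappa\Delta\le2 .
\end{equation}
By \eqref{eq:kkt}, $(\lambda,v)$ is dual feasible for the forecast program, so $\widetilde\rho\le\rho+\kappa\Delta$. Rounding preserves forecast revenue and consumption, which proves (a).

\paragraph{Part (b).}
By \eqref{eq:dual}, $1+\|\lambda\|_1\le\kappa$. Residuals therefore lie in $[-1,1]$. Let $\theta_{x,a}$ denote their means. In a valid environment $|\theta_{x,a}|\le\eps$. Since $\nu_s\le\tau/M$ and $\sum_s\nu_s=\tau$,
\[
 Q\le M(\tau\eps^2/M)^{k_M}\le\Theta_M .
\]
Given $Y$, the first $P$ rounds of an unending trial form independent Poisson samples in the slots. By Lemma~\ref{lem:test}, each trial rejects with probability at most $1/20$. By Hoeffding's inequality, the audit rejects with probability at most $3Le^{-3L}\le e^{-L}$.

\paragraph{Part (c): a witness in each segment.}
Let $a_x$ maximize $\theta_{x,a}-\Delta/((A+1)y_{x,a})$ over $a$. Put $h_x=\theta_{x,a_x}$ if the maximum is positive, and $h_x=0$ otherwise. Then
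\begin{equation}\label{eq:witness}
 h_xy_{x,a_x}\ge\Delta/(2A)\qquad\text{whenever }h_x>0 .
\end{equation}
By \eqref{eq:kkt}, $r_{x,a}-\lambda^\top c_{x,a}\le v_x+\kappa h_x$ for all $a$. Weak duality and \eqref{eq:dual} give
\[
 \OPT/T\le\widetilde\rho+\kappa\Delta+\kappa\sum_xq_xh_x .
\]
Under the hypothesis of (c), therefore, $\sum_xq_xh_x>(2000mL-1)\Delta$.

\paragraph{Part (c): choosing a resolution.}
Define
\[
 \xi_x(M)=\frac{\tau q_xh_x^2}{\lceil Mq_x\rceil},\qquad
 \xi^-=\frac{\tau\Delta^2}N,\qquad \xi^+=\frac{\tau\Delta^2}A .
\]
A group of segment $x$ that is assigned wholly to $a_x$ forms a slot with $\nu_s\theta_s^2=\xi_x(M)$, provided $h_x>0$. From \eqref{eq:delta} and $N\ge A$,
\begin{equation}\label{eq:xiplus}
 \xi^+\ge(300L)^2(\tau\eps^2/A+1).
\end{equation}

Discard the segments with $\xi_x(N)<\xi^-$. There are at most $2N$ groups at resolution $N$, so the discarded segments contribute at most $\Delta\sum_i\sqrt{w_i/N}\le\sqrt2\,\Delta$ to $\sum_xq_xh_x$.

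Assign each remaining segment to the first resolution $M$ with $\xi_x(M)\le\xi^+$. One exists because $\xi_x(M)\le\tau/M\le1$ when $M\ge T$. Doubling $M$ at most halves $\xi_x(M)$, so a segment assigned to $M>N$ has $\xi_x(M)>\xi^+/2$.

There are at most $3L$ resolutions. Hence the segments assigned to some resolution $M$ satisfy $\sum q_xh_x\ge200(m+2)\Delta$. Fix this $M$.

\paragraph{Part (c): detection.}
Let $i$ range over the groups of these segments. Each group inherits $a_i$, $h_i$ and $\xi_i=\tau w_ih_i^2\le\xi^+$ from its segment. Put $\Xi=\sum_i\xi_iY_{i,a_i}$. By \eqref{eq:witness} and Lemma~\ref{lem:round},
\[
 \E\Xi\ge\frac{\tau\Delta}{2A}\sum_iw_ih_i\ge100(m+2)\xi^+,\qquad
 \Var\Xi\le(m+2)\xi^+\,\E\Xi .
\]
By Chebyshev's inequality, $\Xi\ge50(m+2)\xi^+$ with probability at least $0.96$. At most $m+1$ groups remain fractional after rounding. On this event, the groups with $Y_{i,a_i}=1$ therefore have $\sum\xi_i\ge(m+2)\xi^+$. We claim that $Q\ge4\Theta_M$.

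If $M=N$, each of these groups has $\xi_i\ge\xi^-$. By \eqref{eq:delta},
\[
 Q\ge(m+2)\xi^+(\xi^-)^{k-1}=(m+2)\frac NA\Bigl(\frac{\tau\Delta^2}N\Bigr)^k
 \ge(m+2)(300L)^{2k}\Bigl[N\Bigl(\frac{\tau\eps^2}N\Bigr)^k+\sqrt N\Bigr].
\]
This is at least $4\Theta_N$, because $k\le3L$ and $\sqrt{n_N}\le(m+2)\sqrt N$.

If $M>N$, a single such group gives $Q\ge(\xi^+/2)^{k_M}$. We have $A\le M\le n_M\le2^{k_M}$ and $k_M\le3L$. With \eqref{eq:xiplus}, this yields
\[
 (4\Theta_M)^{1/k_M}\le8\bigl(\tau\eps^2/M+400k_M^2\bigr)\le\xi^+/2 ,
\]
and the claim follows.

Finally, $\Prob(P>2\tau)\le1/\tau\le0.01$. By Lemma~\ref{lem:test}, each trial at resolution $M$ rejects with probability at least $1-0.04-0.05-0.01=0.9$. By Hoeffding's inequality, a majority reject with probability at least $1-e^{-L}$. \qed

\section{Proof of the Matching Upper Bound}\label{app:upper}

If $\Psi^\star=T$, make no offers and raise no alarm. If $\Psi^\star=\sqrt{JT}$, use Lemma~\ref{lem:pacing}(b) and raise no alarm. Otherwise $\Psi^\star=\Psi$, and we use the controller of Section~\ref{sec:algorithm}.

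By \eqref{eq:delta} and the choice of $k$, we have $t\Delta_t\lesssim L^2\Psi\sqrt{t/T}$ for $t\le T$. Hence $E_r\lesssim\kappa L^2\Psi$ and $T-T'\lesssim\kappa L\Psi$. If $T'\le0$, then $\Reg\le T\lesssim\kappa L\Psi$ and we are done. Assume $T'\ge1$. Let $n$ be the round of the alarm, or $T'$ if there is none.

\paragraph{Feasibility.}
Before any round $s\le n$, consumption is at most $(s-1)b+E_c\one$. At least one unit of every resource remains, so every envelope fits. After round $n$, the remaining capacity is at least $(T-n)b-(E_c+1)\one\ge(T'-n)b$, which is what the fallback requires.

\paragraph{False alarms.}
Couple the controller with a run in which no audit is interrupted. The two runs agree through round $n$. In a valid environment, Proposition~\ref{prop:audit}(b) bounds the probability of any rejection by $Te^{-L}\le\delta/4$. By part (a) and the maximal Azuma inequality, the revenue and consumption checks fire with probability at most $(m+1)e^{-L}\le\delta/2$.

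\paragraph{Regret.}
Consider any environment, and put $g=\OPT/T-\widetilde\rho$. By Proposition~\ref{prop:audit}(c), with probability at least $1-\delta/4$ every accepted audit of length $t$ satisfies $g\le2000mL\kappa\Delta_t$. Work on this event.

If $n\ge2$, the audit preceding the one that contains round $n$ was accepted, and its length exceeds $n/4$. Hence $ng\lesssim m\kappa L^3\Psi$. This also holds for $n=1$, since $g\le1$. The revenue check did not fire after round $n-1$, so
\[
 n\frac{\OPT}T-\sum_{s\le n}R_s\le ng+1+E_r\lesssim m\kappa L^3\Psi .
\]
Without an alarm, the remaining rounds add at most $T-T'$ to the regret. This proves the certificate. After an alarm, Lemma~\ref{lem:pacing}(b) adds a further $O(\kappa\sqrt{JTL})$ with probability at least $1-\delta/2$. Since $\Psi\le\sqrt{JT}$ and $\kappa\le3/b_{\min}$, both claims follow. \qed

\end{document}
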